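\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[The bias-variance trade-off and geometry]{The bias-variance trade-off of spectral estimation on groups and in negative curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

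\begin{abstract}
From $N$ samples of a time series, Thomson's multitaper method estimates the average of the spectrum over a band of width $2W$ with vanishing bias and with variance of order $1/(NW)$. We study how this trade-off depends on the underlying geometry, for Gaussian fields with bounded spectrum, optimizing the worst-case performance over all non-adaptive sampling sets and all estimators. On every infinite finitely generated group we compute the least asymptotic variance compatible with vanishing bias. Thomson's estimator can be made asymptotically unbiased precisely when the kernel of the band is supported in an \emph{amenable} subgroup, and it is then optimal. For isotropic fields on regular trees of degree at least three and on hyperbolic spaces, the trade-off is \emph{exponential}. For spectra with a given bound on the second derivative, a bias $b\to0$ at an interior frequency costs variance $N^{-1}\exp((c+o(1))/\sqrt b)$ with an explicit $c$, the best multitaper estimator has $2c$ in place of $c$, and the minimax mean squared error is asymptotic to an explicit multiple of $(\log N)^{-4}$. We also find the law that replaces the count $2NW$ of well-concentrated tapers in these spaces. Finally, on every non-elementary hyperbolic group, the spectral distribution of a general stationary field can be estimated only with logarithmic accuracy.
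\end{abstract}

\maketitle

\section{Introduction}

Let $S$ be the spectrum of a stationary, real, zero-mean Gaussian time series, observed at $N$ consecutive times. Thomson's \emph{multitaper method} \cite{Thomson} fixes a half-bandwidth $W$, multiplies the data by the $K\approx 2NW$ sequences that are best concentrated on the frequency band $[-W,W]$ (the \emph{Slepian tapers}), and averages the resulting $K$ periodograms. The expectation of this average is the convolution of $S$ with a \emph{spectral window} $\omega$. Abreu and Romero \cite{AR} confirmed Thomson's observation that the window is almost ideal:
\begin{equation}\label{eq_AR}
\norm{\omega-\tfrac{1}{2W}\one_{[-W,W]}}_{L^1}\lesssim\frac{\log N}{K}.
\end{equation}
For a smooth spectrum, the bias is then $O(W^2+K^{-1}\log N)$ and the variance is $O(1/K)$. Thus, for long records, a bias $b$ is available at a variance of order $b^{-1/2}/N$, and the mean squared error can be made of order $N^{-4/5}$.

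The proof of \eqref{eq_AR} uses only the trace and the Hilbert--Schmidt norm of a concentration operator, and it is proposed in \cite{AR} to carry it over to other geometries. There are now risk bounds for multitaper estimators on domains of $\Z^d$ \cite{AnRo,RoSp}, for point processes in $\R^d$ \cite{Ma}, and on the sphere \cite{Sphere}; see also \cite{KRD} for refinements on $\Z$. Stationary fields are also studied on trees and other graphs \cite{Arnaud,BV,MSLR}, where the boundary of a set can be as large as its interior. This article asks \emph{in which geometries Thomson's trade-off holds, and what replaces it when it does not}.

To make the answer independent of the method, we allow any sampling set $\Omega$ of finite positive size $N=\abs{\Omega}$, chosen before seeing the data, and any measurable function $\widehat S$ of the field on $\Omega$. Given a class of spectra and a linear target $\ell(S)$, we write
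\begin{equation*}
\Bias(\widehat S)=\sup_S\big|\E_S\widehat S-\ell(S)\big|,\qquad
\Var(\widehat S)=\sup_S\E_S\big(\widehat S-\E_S\widehat S\big)^2,
\end{equation*}
and define the \emph{trade-off function}
\begin{equation}\label{eq_V}
\V(b)=\inf\big\{\abs{\Omega}\cdot\Var(\widehat S):\ \Bias(\widehat S)\le b\big\},
\end{equation}
where the infimum runs over all $\Omega$ and all $\widehat S$.

We begin with groups. Let $G$ be an infinite group with a finite symmetric generating set $\Sigma$. A bounded operator $F$ on the real space $\ell^2(G)$ is \emph{invariant} if its matrix has the form $f(x^{-1}y)$. We call $f$ its kernel and $\tau(F)=f(e)$ its trace per site. We consider all zero-mean Gaussian fields $X$ whose covariance is an invariant operator $S$ with $0\le S\le1$. A \emph{band} is a non-zero invariant orthogonal projection $P$. Its kernel $p$ is symmetric, and its \emph{width} is $w=p(e)=\sum_gp(g)^2$. The basic examples are the \emph{low-pass bands} $\one_{[t,1]}(A)$, $t<\norm{A}$, where
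\begin{equation*}
Af(x)=\frac1{\abs{\Sigma}}\sum_{s\in\Sigma}f(xs).
\end{equation*}
The target is the band average $\ell(S)=\tau(SP)/w$. Let $v_0,v_1,\dots$ be orthonormal eigenvectors of $\one_\Omega P\one_\Omega$ in $\ell^2(\Omega)$, with eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$. \emph{Thomson's estimator} is
\begin{equation}\label{eq_Thomson}
\widehat S_{(K)}=\frac1K\sum_{k=0}^{K-1}\langle X,v_k\rangle^2,\qquad K=\lceil Nw\rceil .
\end{equation}
For $G=\Z$ and the band $[-W,W]$ we have $w=2W$, and $\Bias(\widehat S_{(K)})$ is one half of the distance in \eqref{eq_AR}, up to the rounding of $K$.

\begin{theorem}[The trade-off on a group]\label{th_group}
Let $P$ be a band on $G$, and consider the estimation of $\tau(SP)/w$ over all invariant covariances $0\le S\le1$.

\emph{(a)} With $\Lambda$ ranging over the finite subsets of $\supp p$,
\begin{equation}\label{eq_formula}
\V_P:=\lim_{b\to0}\V(b)=\frac2{w^2}\,\sup_\Lambda\,\inf_\Omega\,\sum_{g\in\Lambda}p(g)^2\frac{\abs{\Omega}}{\abs{\Omega\cap\Omega g}}\ \in\Big[\frac2w,\infty\Big].
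\end{equation}

\emph{(b)} The following are equivalent: \emph{(i)} $\inf_\Omega\Bias(\widehat S_{(K)})=0$; \emph{(ii)} $\V_P=2/w$; \emph{(iii)} the support of $p$ generates an amenable subgroup. In that case Thomson's estimator attains \eqref{eq_formula} in the limit.

\emph{(c)} If $G$ is not amenable, then these conditions fail for all low-pass bands with $t$ close enough to $\norm{A}$. Moreover, there is a band with $\V_P=\infty$.
\end{theorem}

Hence the phenomenon in \eqref{eq_AR} characterizes amenable groups. On any other group, some band average cannot be estimated with vanishing bias and variance $O(1/N)$, whatever the sampling set and the method.

In negative curvature we can say what takes the place of Thomson's trade-off. Let $M$ be either the $(q+1)$-regular tree, $q\ge2$, with the counting measure, or the hyperbolic space $\HH^n$, $n\ge2$, with its volume. A ball of radius $R\ge1$ has size $\asymp e^{2\rho R}$, where
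\begin{equation*}
\rho=\tfrac12\log q\quad\text{or}\quad\rho=\tfrac12(n-1).
\end{equation*}
Write the adjacency operator of the tree as $2\sqrt q\cos\Xi$, and the positive Laplacian of $\HH^n$ as $\rho^2+\Xi^2$. The frequency operator $\Xi$ has spectrum $I=[0,\pi]$ or $I=[0,\infty)$. The \emph{isotropic field with spectrum} $S:I\to[0,1]$ is the zero-mean Gaussian field with covariance $S(\Xi)$. Observing it on $\Omega$ means observing $\langle X,v\rangle$ for all real $v\in L^2(\Omega)$; on $\HH^n$ it is a generalized field.

Fix $L>0$ and an interior point $\xi_0$ of $I$. We estimate $\ell(S)=S(\xi_0)$ over the class
\begin{equation*}
\mathcal S_L=\big\{S:I\to[0,1]\ :\ S'\text{ is Lipschitz and }\abs{S''}\le L\big\}.
\end{equation*}
By a \emph{multitaper estimator} we mean any finite sum $\sum_kc_k\langle X,v_k\rangle^2$ with non-random tapers $v_k\in L^2(\Omega)$ and non-random weights $c_k\ge0$. We denote by $\V^{+}(b)$ the infimum \eqref{eq_V} restricted to these estimators.

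\begin{theorem}[The trade-off in negative curvature]\label{th_main}
For the estimation of $S(\xi_0)$ over $\mathcal S_L$ on $M$, as $b\to0$,
\begin{equation*}
\log\V(b)\sim\pi\rho\sqrt{\frac{L}{8b}},\qquad\log\V^{+}(b)\sim2\pi\rho\sqrt{\frac{L}{8b}}.
\end{equation*}
\end{theorem}

Let $\MSE_N$ be the infimum of $\sup_{S\in\mathcal S_L}\E_S(\widehat S-S(\xi_0))^2$ over all $\Omega\subset M$ with $\abs{\Omega}\le N$ and all estimators. Let $\MSE^+_N$ be the same infimum over multitaper estimators. The following is derived in the Conclusion section.

\begin{corollary}\label{cor_mse}
As $N\to\infty$,
\begin{equation*}
\MSE_N\sim\frac{\pi^4\rho^4L^2}{64\,\log^4N},\qquad\MSE_N^+\sim16\,\MSE_N .
\end{equation*}
\end{corollary}

Multitaper methods are limited on $M$ by a shortage of good tapers. Let $P=\one_{[\xi_0-W,\xi_0+W]}(\Xi)$, and let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of $\one_\Omega P\one_\Omega$. Their sum is $Nw$, where $w\asymp W$ as $W\to0$. Let $\mu(c)$ be the largest eigenvalue of the classical prolate kernel $\frac{\sin c(x-y)}{\pi(x-y)}$ on $[-1,1]$. It is continuous and increases strictly from $0$ to $1$ \cite{SP,LP}.

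\begin{theorem}[The number of good tapers]\label{th_count}
For all small $W$ and every $\Omega\subset M$, the first $K=\lceil Nw\rceil$ Slepian tapers have almost all their energy outside the band:
\begin{equation}\label{eq_leak}
\frac1K\sum_{k=0}^{K-1}\lambda_k\lesssim\sqrt W .
\end{equation}
Moreover, for every fixed $\lambda\in(0,1)$, as $W\to0$,
\begin{equation}\label{eq_count}
\sup_\Omega\frac{\#\{k:\lambda_k\ge\lambda\}}{\abs{\Omega}}=\exp\Big(-\frac{2\rho\,\mu^{-1}(\lambda)+o(1)}{W}\Big).
\end{equation}
\end{theorem}

Logarithmic accuracy is not a consequence of the large symmetry group of $M$. Returning to a Cayley graph, consider the \emph{spectral distribution} $F_S(t)=\tau(S\one_{[t,1]}(A))$, which records the energy in all low-pass bands. Let
\begin{equation*}
\mathcal R_N=\inf_{\abs{\Omega}\le N}\ \inf_{\widehat F}\ \sup_{S}\Big(\E_S\big\|\widehat F-F_S\big\|^2_{L^1[-1,1]}\Big)^{1/2},
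\end{equation*}
where the supremum is over all invariant covariances $0\le S\le1$.

\begin{theorem}[Hyperbolic groups]\label{th_hyp}
Let $G$ be a non-elementary word-hyperbolic group, with any finite symmetric generating set. There is $a>0$ such that, for $N\ge2$,
\begin{equation*}
(\log N)^{-a}\lesssim\mathcal R_N\lesssim(\log N)^{-1}.
\end{equation*}
\end{theorem}

Several earlier ideas enter the proofs. Szeg\H{o}-type theorems along F{\o}lner sets are well known \cite{Bedos}, and a small-boundary condition is used for parametric estimation on graphs in \cite{EGL}. The implication (iii)$\Rightarrow$(i) in Theorem~\ref{th_group} is the argument of \cite{AR} in that setting. For contiguous samples on $\Z$, the value $2/w$ is the classical efficiency bound \cite{HI}. Our lower bounds integrate the information inequality, as in \cite{Low,DSH}, and the use of random signs in Theorem~\ref{th_group}(c) follows Bo\.zejko's characterization of amenability \cite{Bo}. The constants in Theorem~\ref{th_main} come from two classical problems on the line: the Favard--Akhiezer--Krein problem \cite{Ach} and the minimum bias taper \cite{RiSi}.

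The closest analogue of our logarithmic rates that we know concerns a different problem, the approximation of the eigenvalue distribution of an unknown graph from random walks \cite{CKSV,JMSS}. The upper bound in Theorem~\ref{th_hyp} is a moment method of that type. We are not aware of earlier lower bounds, valid for all sampling sets, for spectral estimation on non-amenable spaces.

\section{Proof of the main results}

The notation $f\lesssim g$ means $f\le Cg$. Constants may depend on the geometry, on $\xi_0$ and $L$, and on fixed auxiliary functions, but not on $\Omega$, $S$, $W$ or the large parameter $T$ used below. A quantity is $O(T^{-\infty})$ if it is $O(T^{-j})$ for every $j$. We write $\widehat f(t)=\int_\R f(u)e^{-iut}\,du$ and $F_\Omega=\one_\Omega F\one_\Omega$.

\subsection{Gaussian estimates}
Let $Q$ be a self-adjoint trace class operator on $L^2(\Omega)$, with eigenvalues $c_j$ and eigenvectors $e_j$. For $0\le S\le1$, the quadratic estimator $\widehat S=\sum_jc_j\langle X,e_j\rangle^2$ has variance $2\,\trace((QS_\Omega)^2)$. Hence
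\begin{equation}\label{eq_quad}
\E_S\widehat S=\trace(QS),\qquad\E_S\big(\widehat S-\E_S\widehat S\big)^2\le2\norm{Q}_\HS^2,
\end{equation}
with equality when $S=1$. Multitaper estimators correspond to finite rank $Q\ge0$. For general estimators we use the following lemma, whose proof is postponed to the Appendix.

\begin{lemma}\label{lemma_info}
Suppose that the class contains the covariances $S_0+\theta H$, $\abs{\theta}\le1$, where $S_0\pm H\ge\sigma>0$ and $H_\Omega$ is Hilbert--Schmidt. Then every estimator of $\ell(S)$ based on $\Omega$ satisfies
\begin{equation*}
\abs{\ell(H)}\le\Bias(\widehat S)+\frac1\sigma\sqrt{\tfrac12\Var(\widehat S)}\,\norm{H_\Omega}_\HS .
\end{equation*}
\end{lemma}

\subsection{Proof of Theorem \ref{th_group}}
Put $\gamma_\Omega(g)=\abs{\Omega\cap\Omega g}/N=\gamma_\Omega(g^{-1})$. An invariant operator $H$ with kernel $h$ satisfies
\begin{equation}\label{eq_HS}
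\norm{H_\Omega}_\HS^2=N\sum_gh(g)^2\gamma_\Omega(g).
\end{equation}
By monotonicity, we may restrict \eqref{eq_formula} to non-empty symmetric sets $\Lambda$. Since $\gamma_\Omega\le1$, its right-hand side is at least $2/w$.

\textbf{Step 1} (the formula). Suppose that $\gamma_\Omega>0$ on $\Lambda$. Define $Q(x,xg)=p(g)/(wN\gamma_\Omega(g))$ when $g\in\Lambda$ and $x,xg\in\Omega$, and let the other entries be zero. If $s$ is the kernel of $S$, then $\trace(QS)=w^{-1}\sum_{g\in\Lambda}p(g)s(g)$ and $\norm{s}_2\le1$. By \eqref{eq_quad},
\begin{equation*}
\Bias\le\frac{\norm{p\one_{G\setminus\Lambda}}_2}{w},\qquad N\Var\le\frac2{w^2}\sum_{g\in\Lambda}\frac{p(g)^2}{\gamma_\Omega(g)}.
\end{equation*}
Letting $\Lambda$ exhaust $\supp p$ proves the upper bound in \eqref{eq_formula}.

For the lower bound we may assume $\V_P<\infty$. Take a sequence of sets and estimators with $\Bias\to0$ and $N\Var\to\V_P$, along which $\gamma_\Omega$ converges pointwise to some $\gamma$. Fix $\Lambda$ and $0<\eps<1/2$, and set
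\begin{equation*}
\eta=\frac{\eps^2}{\abs{\Lambda}},\qquad h=\eta\,\frac{p\one_\Lambda}{\gamma_\Omega+\eps},\qquad Z=\sum_{g\in\Lambda}\frac{p(g)^2}{\gamma_\Omega(g)+\eps}.
\end{equation*}
Then $\norm{H}\le\norm{h}_1\le\eps$, $\ell(H)=\eta Z/w$, and $\norm{H_\Omega}_\HS^2\le N\eta^2Z$ by \eqref{eq_HS}. Lemma~\ref{lemma_info}, with $S_0=1-\eps$, gives
\begin{equation*}
\frac Zw\le\frac{\Bias}{\eta}+\frac{\sqrt{ZN\Var/2}}{1-2\eps}.
\end{equation*}
Passing to the limit along the sequence and then letting $\eps\to0$, we get $\V_P\ge2w^{-2}\sum_\Lambda p^2/\gamma$. The last sum is the limit of $\sum_\Lambda p^2/\gamma_\Omega$, so (a) follows.

\textbf{Step 2} (the equivalences). Let $G_P$ be the subgroup generated by $\supp p$. By \eqref{eq_quad}, $N\Var(\widehat S_{(K)})\le2N/K\le2/w$. So (i) implies (ii), as well as the optimality of Thomson's estimator.

Assume (ii), and let $\Lambda_j$ exhaust $\supp p$. By (a) there are sets $\Omega_j$ with $\sum_{\Lambda_j}p^2(1/\gamma_{\Omega_j}-1)\to0$. Thus $\gamma_{\Omega_j}\to1$ on $\supp p$, and hence on $G_P$, because $1-\gamma_\Omega$ is subadditive. The right action of $G_P$ on $\ell^2(G)$ therefore has almost invariant unit vectors. This action is a multiple of the regular representation, so $G_P$ is amenable.

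Assume (iii). By F{\o}lner's criterion there are sets with $\gamma_\Omega\to1$ on $G_P$. Taking a union of disjoint left translates does not decrease $\gamma_\Omega$, so we may assume that $N\to\infty$. Then
\begin{equation*}
D:=\sum_k\lambda_k(1-\lambda_k)=\norm{\one_{G\setminus\Omega}P\one_\Omega}_\HS^2=N\sum_gp(g)^2(1-\gamma_\Omega(g))=o(N).
\end{equation*}
The projection onto the $v_k$ with $\lambda_k\ge1/2$ is within $2D$ of $P_\Omega$ in trace norm, so its rank is within $2D+1$ of $K$. Hence the projection $\Pi$ onto $v_0,\dots,v_{K-1}$ is within $4D+1$ of $P_\Omega$ in trace norm. Also,
\begin{equation*}
\abs{N\tau(SP)-\trace(SP_\Omega)}=\abs{\trace(\one_\Omega S\one_{G\setminus\Omega}P\one_\Omega)}\le\sqrt{ND}.
\end{equation*}
Since $\E_S\widehat S_{(K)}=\trace(S\Pi)/K$ and $0\le\ell(S)\le1$, we obtain
\begin{equation*}
\Bias(\widehat S_{(K)})\le\frac{4D+2+\sqrt{ND}}{K}\longrightarrow0 .
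\end{equation*}

\textbf{Step 3} (low-pass bands). Let $P=\one_{[t,1]}(A)$ with $0<t<\norm{A}$, and suppose that some $s\in\Sigma$ lies outside $G_P$. As $p$ is in the range of $P$,
\begin{equation*}
tw\le\langle Ap,p\rangle\le\langle A\abs{p},\abs{p}\rangle\le\sqrt w\,\big\|\one_{G_P}A\abs{p}\big\|_2 .
\end{equation*}
On the coset $G_Ps^{-1}$ we have $A\abs{p}(x)\ge\abs{p(xs)}/\abs{\Sigma}$. Adding the two contributions to the norm of $A\abs{p}$ gives $\norm{A}^2\ge t^2+\abs{\Sigma}^{-2}$. This is false for $t$ near $\norm{A}$. For such $t$ we conclude that $G_P=G$, and (iii) fails if $G$ is not amenable.

\textbf{Step 4} (a band with $\V_P=\infty$). Suppose that $\V_P<\infty$ for every band. We show that $G$ is amenable. Let $\mathcal H$ be the set of self-adjoint invariant operators with finitely supported kernel $h$ such that $\sum h^2\gamma_\Omega\le1$ for all $\Omega$. By (a) and the Cauchy--Schwarz inequality,
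\begin{equation*}
\sup_{H\in\mathcal H}\abs{\tau(PH)}\le w\sqrt{\V_P/2}<\infty\qquad\text{for every band }P.
\end{equation*}
Let $F$ be self-adjoint and invariant. The signed measures $B\mapsto\tau(\one_B(F)H)$, $H\in\mathcal H$, are then bounded on each Borel set $B\subset\R$. By Nikodym's boundedness theorem \cite[IV.9.8]{DS} they are bounded in total variation, so $\sup_{\mathcal H}\abs{\tau(FH)}<\infty$. The uniform boundedness principle gives $\abs{\tau(FH)}\le C\norm{F}$, and the choice $F=\operatorname{sign}H$ yields
\begin{equation}\label{eq_L1}
\tau(\abs{H})\le C,\qquad H\in\mathcal H .
\end{equation}

Let $\nu$ be the kernel of $A^j$, a symmetric probability measure. Let $h=\pm\sqrt\nu$, with an independent random sign for each pair $\{g,g^{-1}\}$. Then $\tau(H^2)=1$ and
\begin{equation*}
\sum h^2\gamma_\Omega=N^{-1}\langle A^j\one_\Omega,\one_\Omega\rangle\le\norm{A}^j .
\end{equation*}
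Writing $H=\sum_i\pm H_i$, with one term for each pair, we have $\sum_i\norm{H_i}^2\le2$. Therefore $\E\,\tau(H^4)\le3(\sum_i\norm{H_i}^2)^2\le12$. Fix signs with $\tau(H^4)\le12$. H\"older's inequality $\tau(H^2)\le\tau(\abs{H})^{2/3}\tau(H^4)^{1/3}$ and \eqref{eq_L1} give
\begin{equation*}
12^{-1/2}\le\tau(\abs{H})\le C\norm{A}^{j/2}.
\end{equation*}
As $j$ is arbitrary, $\norm{A}=1$. By Kesten's theorem \cite{Kesten}, $G$ is amenable. \qed

\subsection{Radial kernels}
We now work on $M$, with distance $d$ and a base point $o$. A function $k(r)$ is identified with $k(d(o,\cdot))$ when it is integrated over $M$. We use four standard facts on the spherical functions $\varphi_\xi$ and the Plancherel density $m$; see \cite{FTN} for trees and \cite[Ch.~IV]{Helgason} for $\HH^n$.

\begin{enumerate}
\item[(R1)] If $g$ is bounded and $\int_I\abs{g}m<\infty$, then $g(\Xi)$ has kernel $k_g(d(x,y))$, where
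\begin{equation*}
k_g(r)=\int_Ig(\xi)\varphi_\xi(r)m(\xi)\,d\xi,\qquad\int_Mk_gk_{g'}=\int_Igg'm .
\end{equation*}
\item[(R2)] We have $m=m_0m_1$, where $m_1=\sin^2\xi$ on the tree and $m_1=\xi^2$ on $\HH^n$. The factor $m_0$ is a positive multiple of $((q+1)^2-4q\cos^2\xi)^{-1}$ or of $\abs{\Gamma(\rho+i\xi)/\Gamma(1+i\xi)}^2$, respectively. Thus $m_0$ and $1/m_0$ are smooth, and they and their derivatives grow at most polynomially.
\item[(R3)] The even function $\xi\mapsto\varphi_\xi(r)$ is the Fourier transform of a positive measure on $[-r,r]$, carried by integers in the case of the tree. Moreover, $\abs{\varphi_\xi(r)}\le\varphi_0(r)\lesssim(1+r)e^{-\rho r}$.
\item[(R4)] Let $f$ be a Schwartz function on $\R$ with $\widehat f$ supported in $[-T,T]$. Then $k_{f^\sharp}(r)=0$ for $r>T$, and on $\HH^n$ the kernel of $f^\sharp(\Xi)$ is smooth.
\end{enumerate}
Here $f^\sharp(\xi)=f(\xi)+f(-\xi)$ on $\HH^n$, while on the tree $f^\sharp$ is the $2\pi$-periodization of that function. Note that $f^\sharp=f$ on $I$ when $f$ is supported in the interior of $I$.

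The positive function $\varphi_0$ is an eigenfunction of every radial kernel $k\ge0$, with eigenvalue $\int_Mk\varphi_0$. Schur's test, applied to $k=k_g^2$, gives the following form of Herz's principle \cite{Herz}: for \emph{every} $\Omega$,
\begin{equation}\label{eq_Herz}
\norm{g(\Xi)_\Omega}_\HS^2=\int_\Omega\int_\Omega k_g(d(x,y))^2\,dx\,dy\le N\int_Mk_g^2\,\varphi_0 .
\end{equation}

Fix a smooth function $0\le\chi\le1$, compactly supported in the interior of $I$ and equal to $1$ near $\xi_0$. For a function $f$ on $\R$, put
\begin{equation*}
f^T(\xi)=f\big(T(\xi-\xi_0)\big).
\end{equation*}
For real $a\in C_c^\infty(\R)$, define $a_T$ by $\widehat{a_T}(t)=\widehat a(t)\vartheta(t/\sqrt T)$, where $\vartheta\in C_c^\infty(-1,1)$ is even and equals $1$ near $0$. Every Schwartz seminorm of $a_T-a$ is $O(T^{-\infty})$.

\subsection{Invisible spectra and attainable windows}
The first lemma says that oscillations of the spectrum on the scale $1/T$ are exponentially hard to detect, from any sampling set.

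\begin{lemma}\label{lemma_invisible}
Let $\zeta:\R\to\R$ be bounded, with Lipschitz derivative, and suppose that the distribution $\widehat\zeta$ vanishes on $(-\beta,\beta)$, $\beta>0$. For large $T$ there is a real function $h_T$ on $I$ such that $h_T-\chi\zeta^T$ and its first two derivatives are $O(T^{-\infty})$ in $L^\infty(I)$, and, for every $\Omega$,
\begin{equation*}
\norm{h_T(\Xi)_\Omega}_\HS^2\le N\exp\big(-\rho\beta T+C\sqrt T\big).
\end{equation*}
\end{lemma}

\begin{proof}
Let $a=\chi m_0$ and $h_T=(a_T\zeta^T)^\sharp/m_0$. On $I$ we have $h_T-\chi\zeta^T=((a_T-a)\zeta^T)^\sharp/m_0$. Together with (R2), this gives the approximation property and the bound $\int_I(\abs{h_T}+h_T^2)m\lesssim1$. Unfolding the integral in (R1),
\begin{equation*}
k_{h_T}(r)=\int_\R\zeta^T(\xi)\,\big[a_T(\xi)m_1(\xi)\varphi_\xi(r)\big]\,d\xi .
\end{equation*}
By (R3), the bracket is a Schwartz function whose Fourier transform is supported in $\abs{t}\le r+\sqrt T+2$. The Fourier transform of $\zeta^T$ vanishes for $\abs{t}<\beta T$. Hence $k_{h_T}(r)=0$ for $r<r_0:=\beta T-\sqrt T-2$. Now \eqref{eq_Herz}, (R1) and (R3) give
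\begin{equation*}
\norm{h_T(\Xi)_\Omega}_\HS^2\le N\,\sup_{r\ge r_0}\varphi_0(r)\int_Ih_T^2m\lesssim NTe^{-\rho r_0}.\qedhere
\end{equation*}
\end{proof}

As a consequence, the spectral window of a multitaper estimator with moderate variance is bandlimited in the limit.

\begin{lemma}\label{lemma_limit}
Along a sequence $T\to\infty$, let $Q_T\ge0$ be finite rank operators on $L^2(\Omega_T)$, with bounded traces and $\abs{\Omega_T}\norm{Q_T}_\HS^2\le e^{\rho T}$. Define the rescaled windows $\omega_T$, which are positive measures on $\R$, by
\begin{equation*}
\int\zeta\,d\omega_T=\trace\big(Q_T\,\zeta^T(\Xi)\big).
\end{equation*}
Then every vague limit point of $(\omega_T)$ has the form $\abs{f(u)}^2du$, where $f\in L^2(\R)$ and $\widehat f$ is supported in $[-1/2,1/2]$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a real Schwartz function with $\widehat\zeta$ compactly supported outside $[-1,1]$. Lemma~\ref{lemma_invisible} applies with some $\beta>1$. Since $\zeta$ decays, $h_T-\zeta^T\to0$ uniformly on $I$, and therefore
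\begin{equation*}
\Big|\int\zeta\,d\omega_T\Big|\le\norm{Q_T}_\HS\norm{h_T(\Xi)_{\Omega_T}}_\HS+o(1)\longrightarrow0 .
\end{equation*}
So the Fourier transform of a limit point is a continuous positive definite function that vanishes outside $[-1,1]$. By the theorem of Boas and Kac \cite{BK}, such a function is the autocorrelation of an $L^2$ function supported in $[-1/2,1/2]$.
\end{proof}

Conversely, bandlimited windows can be realized at the same exponential cost. The reason is that all distances up to $T$ occur within a ball of radius $T/2$, whose size is of order $e^{\rho T}$.

\begin{lemma}\label{lemma_attain}
Let $T$ be large and $N\ge C_0e^{\rho T}$, for a suitable constant $C_0$. There is a set of size at most $N$ on which the following estimators exist. The errors are uniform over all measurable $S:I\to[0,1]$.

\emph{(a)} Given a real Schwartz function $\kappa$ with $\widehat\kappa$ supported in $(-1,1)$, a quadratic estimator with
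\begin{equation*}
\E_S\widehat S=T\int_IS\kappa^T+O(T^{-\infty}),\qquad\Var(\widehat S)\lesssim\frac{Te^{\rho T}}{N}.
\end{equation*}

\emph{(b)} Given a real Schwartz function $f$ with $\norm{f}_2=1$ and $\widehat f$ supported in $(-1/2,1/2)$, a multitaper estimator with
\begin{equation*}
\E_S\widehat S=\langle S(\Xi)v,v\rangle=T\int_IS\,(f^T)^2+O(T^{-\infty}),\qquad\Var(\widehat S)\lesssim\frac{e^{\rho T}}{N},
\end{equation*}
where $v$ is a unit vector supported in a ball of radius $T/2$.
\end{lemma}

\begin{proof}
The ball of radius $T/2+2$ about $o$ has size at most $C_0e^{\rho T}$. We construct an operator $Q$ on this ball and average its copies on $J=\lfloor Ne^{-\rho T}/C_0\rfloor$ disjoint balls. Averaging preserves the mean and divides $\norm{Q}^2_\HS$ by $J$. By \eqref{eq_quad}, it suffices to obtain $\norm{Q}_\HS^2\lesssim T$ in (a) and $\norm{Q}_\HS=1$ in (b).

(a) Let $a=\chi/m$ and $g=T(a_T\kappa^T)^\sharp$. Then $gm=T\kappa^T+O(T^{-\infty})$ in $L^1(I)$, and $\int_Ig^2m\lesssim T$. By (R4), $k_g$ vanishes for $r>T$, once $T$ is large. Let $0\le\psi\le1$ be smooth, with $\psi(r)=1$ for $r\le T/2+1$ and $\psi(r)=0$ for $r\ge T/2+2$. Define the radial kernel
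\begin{equation*}
\gamma(d(x,y))=\int_M\psi(d(x,z))\,\psi(d(y,z))\,dz .
\end{equation*}
The points $z$ within distance $1$ of the midpoint of $x$ and $y$ show that $\gamma(r)\gtrsim1$ for $r\le T$. Since radial kernels commute, every bounded, compactly supported $k$ satisfies
\begin{equation}\label{eq_overlap}
\int_M\int_M\psi(d(o,x))\,k(d(x,y))\,\psi(d(o,y))\,dx\,dy=\int_Mk\gamma .
\end{equation}
Let $Q$ have the kernel $\psi(d(o,x))\,(k_g/\gamma)(d(x,y))\,\psi(d(o,y))$, understood as zero for $d(x,y)>T$. It is a finite matrix on the tree, and a smooth compactly supported kernel on $\HH^n$, so $Q$ is of trace class. By \eqref{eq_overlap} and (R1),
\begin{equation*}
\trace(QS(\Xi))=\int_Mk_gk_S=\int_ISgm
\end{equation*}
for compactly supported $S$, and hence for all bounded $S$ by dominated convergence. Finally, \eqref{eq_overlap} gives $\norm{Q}_\HS^2\le\int_Mk_g^2/\gamma\lesssim T$.

(b) Let $a=\chi/\sqrt m$ and $g=\sqrt T(a_Tf^T)^\sharp$. By (R4), $k_g$ is supported in the ball of radius $T/2$. By (R1), $\langle S(\Xi)k_g,k_g\rangle=\int_ISg^2m$, and $g^2m=T(f^T)^2+O(T^{-\infty})$ in $L^1(I)$. In particular, $\norm{k_g}_2=1+O(T^{-\infty})$. We take $v=k_g/\norm{k_g}_2$ and let $Q$ be the projection onto $v$.
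\end{proof}

\subsection{Proof of Theorem \ref{th_main}}
Fix a small $\eps>0$.

\textbf{Step 1} (upper bounds). Every $S\in\mathcal S_L$ extends to $\R$ with $\abs{S}\lesssim1$ and $\abs{S''}\le L$: beyond an endpoint of $I$, continue it by a parabola until the derivative vanishes, and then by a constant. The integrals over $I$ in Lemma~\ref{lemma_attain} can then be replaced by integrals over $\R$, with an error $O(T^{-\infty})$. The function $s(u)=S(\xi_0+u/T)$ satisfies $\abs{s''}\le L/T^2$.

In part (a) of that lemma, take the kernel $\kappa$ from Lemma~\ref{lemma_Favard} in the Appendix. For large $T$, we obtain an estimator with
\begin{equation}\label{eq_up1}
\Bias\le(1+2\eps)\frac{\pi^2L}{8T^2},\qquad\Var\lesssim\frac{Te^{\rho T}}N .
\end{equation}
In part (b), let $\widehat f$ be a real even approximation in $H^1_0(-1/2,1/2)$ of a multiple of $\cos\pi t$, so that $\int u^2f^2\le(1+\eps)\pi^2$. Since $f$ is even, Taylor's formula shows that the multitaper estimator has
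\begin{equation}\label{eq_up2}
\Bias\le(1+2\eps)\frac{\pi^2L}{2T^2},\qquad\Var\lesssim\frac{e^{\rho T}}N .
\end{equation}
Choosing $T$ so that the bias bound equals $b$, and letting $\eps\to0$, gives both upper bounds.

\textbf{Step 2} (lower bound for all estimators). Let $\zeta(u)=\pi^2/8-u^2/2$ for $\abs{u}\le\pi/2$, extended by $\zeta(u+\pi)=-\zeta(u)$. Then $\zeta'$ is Lipschitz, $\abs{\zeta''}\le1$, and $\widehat\zeta$ is supported on the odd integers. Take $h_T$ from Lemma~\ref{lemma_invisible}, with $\beta=1$, and put
\begin{equation*}
H=(1-\eps)LT^{-2}h_T .
\end{equation*}
Then $H=O(T^{-2})$ and $\abs{H''}\le(1-\eps)L+O(1/T)$. So $\frac12+\theta H\in\mathcal S_L$ for $\abs{\theta}\le1$ and large $T$. Given $b$, choose $T$ with $b=(1-2\eps)\pi^2L/(8T^2)$. If $\Bias(\widehat S)\le b$, then Lemma~\ref{lemma_info}, with $\sigma=1/4$, gives
\begin{equation*}
\frac{\eps\pi^2L}{8T^2}+O(T^{-\infty})=H(\xi_0)-b\lesssim\frac1{T^2}\Big(N\Var(\widehat S)\,e^{-\rho T+C\sqrt T}\Big)^{1/2}.
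\end{equation*}
Hence $\log\V(b)\ge\rho T-O(\sqrt T)$ for fixed $\eps$. Letting $\eps\to0$ gives the claim.

\textbf{Step 3} (lower bound for multitaper estimators). Fix $\theta>0$ and set $T=\theta/\sqrt b$. Suppose that, along a sequence $b\to0$, there are multitaper estimators with bias at most $b$ and $N\Var\le e^{\rho T}$. We must show that $\theta^2\ge\pi^2L/2$.

Testing with $S=1$ in \eqref{eq_quad} shows that $\trace\,Q_T\to1$ and that Lemma~\ref{lemma_limit} applies. Next we test with $S(\xi)=1-e^{-L(\xi-\xi_0)^2/2}$, which belongs to $\mathcal S_L$ and vanishes at $\xi_0$. This gives
\begin{equation*}
\int T^2\big(1-e^{-Lu^2/(2T^2)}\big)\,d\omega_T(u)\le T^2b=\theta^2 .
\end{equation*}
The integrand increases with $\abs{u}$ and tends to $Lu^2/2$ locally uniformly. So $(\omega_T)$ is tight, and a limit point $\abs{f}^2du$ satisfies $\norm{f}_2=1$ and $\frac L2\int u^2\abs{f}^2\le\theta^2$. In particular, $\widehat f\in H^1_0(-1/2,1/2)$, and Wirtinger's inequality gives $\int u^2\abs{f}^2\ge\pi^2$. \qed

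\subsection{Proof of Theorem \ref{th_count}}
By (R1) and (R3), the kernel of $P$ is bounded by $w\varphi_0$, where $w=\int_{\xi_0-W}^{\xi_0+W}m$. Since $\int_M\varphi_0^3<\infty$, \eqref{eq_Herz} gives $\sum_k\lambda_k^2\lesssim Nw^2\le Kw$. The Cauchy--Schwarz inequality yields \eqref{eq_leak}.

For \eqref{eq_count}, fix $c>0$ and set $T=2c/W$, so that the band rescales to $[-2c,2c]$. By \cite{SP}, $\mu(c)$ is the maximum of $\int_{-2c}^{2c}\abs{f}^2$ over unit vectors with $\widehat f$ supported in $[-1/2,1/2]$, and there is a real maximizer.

Suppose that $\mu(c)>\lambda$. By density, some $f$ as in Lemma~\ref{lemma_attain}(b) has $\int_{-2c}^{2c}f^2>\lambda$. For small $W$, the corresponding taper satisfies $\langle Pv,v\rangle>\lambda$. A ball of radius $T/2$ thus carries an eigenvalue above $\lambda$, and the supremum in \eqref{eq_count} is $\gtrsim e^{-\rho T}$.

Suppose that $\mu(c)<\lambda$. We claim that the supremum is at most $e^{-\rho T}$ for all small $W$. Otherwise, along a sequence $W\to0$, there are sets $\Omega_T$ with $J\ge\abs{\Omega_T}e^{-\rho T}$ eigenvalues in $[\lambda,1]$. Let $Q_T$ be $1/J$ times the projection onto the corresponding eigenvectors. Then $\norm{Q_T}_\HS^2=1/J$, and Lemma~\ref{lemma_limit} applies. Each $\omega_T$ is a probability measure with mass at least $\lambda$ on the compact set $[-2c,2c]$. A vague limit point therefore satisfies $\norm{f}_2\le1$ and $\int_{-2c}^{2c}\abs{f}^2\ge\lambda>\mu(c)$, which is impossible.

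Letting $c\to\mu^{-1}(\lambda)$ from both sides proves \eqref{eq_count}. \qed

\subsection{Proof of Theorem \ref{th_hyp}}
Let $B_R$ be the ball of radius $R$ in the word metric, let $\alpha=\norm{A}<1$, and let $f_j\ge0$ be the kernel of $(A/\alpha)^j$. We use three known results on non-elementary hyperbolic groups.
\begin{enumerate}
\item[(H1)] (Rapid decay \cite{dlH,Jol}.) There is $s>0$ such that every invariant operator $U$ with kernel $u$ supported in $B_R$, $R\ge1$, satisfies $\norm{U}\lesssim R^s\norm{u}_2$.
\item[(H2)] (Local limit theorem \cite{Gou}.) For even $j\ge2$, $f_j(e)\asymp j^{-3/2}$.
\item[(H3)] (Ancona's inequality at the spectral radius \cite{Gou}.) The function $\mathcal G=\sum_{j\ge0}f_j$ satisfies $\mathcal G(xy)\le C\mathcal G(x)\mathcal G(y)$ whenever $\abs{xy}=\abs{x}+\abs{y}$.
\end{enumerate}
Since $\mathcal R_N$ is bounded and non-increasing, it suffices to consider large $N$.

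\textbf{Step 1} (decay of $f_j$). By the spectral theorem, $f_j(x)\le\tau(\abs{A/\alpha}^j)\le f_{2\lfloor j/2\rfloor}(e)$. By (H2), the series for $\mathcal G$ converges uniformly. Its terms are finitely supported, so $\max_{\abs{x}=R}\mathcal G(x)\to0$. By (H3), this maximum is submultiplicative up to a constant, and hence it decays exponentially. Thus, for some $c>0$,
\begin{equation}\label{eq_green}
f_j(x)\lesssim e^{-c\abs{x}}\qquad\text{uniformly in }j .
\end{equation}

\textbf{Step 2} (an invisible covariance). Let $j$ be even, and let $U$ have the kernel $u=f_j\one_{B_R}$. Since $(A/\alpha)^j$ is a positive operator, (H1) and (H2) give
\begin{equation*}
\norm{u}_2^2=\tau\big(U(A/\alpha)^j\big)\le\norm{U}f_j(e)\lesssim R^sj^{-3/2}\norm{u}_2 .
\end{equation*}
Hence $\norm{u}_2^2\lesssim R^{2s}j^{-3}$ and $\norm{U}\lesssim R^{2s}j^{-3/2}$. On the other hand, $\norm{f_j}_2^2=f_{2j}(e)\asymp j^{-3/2}$. Take $R=c^{-1}\log N$, and let $j$ be the least even integer with $j^{3/2}\ge C_1R^{2s}$. If $C_1$ is large enough, then $\norm{U}\le1$ and $\norm{u}_2^2\le\frac12\norm{f_j}_2^2$. Put
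\begin{equation*}
H=\tfrac18\big((A/\alpha)^j-U\big),\qquad\ell(S)=\tau\big(S(A/\alpha)^j\big).
\end{equation*}
Then $\norm{H}\le1/4$ and $\ell(H)=\frac18(\norm{f_j}_2^2-\norm{u}_2^2)\gtrsim j^{-3/2}$. By \eqref{eq_green}, all entries of $H$ are $O(1/N)$, so $\norm{H_\Omega}_\HS\lesssim1$ whenever $\abs{\Omega}\le N$. By Lemma~\ref{lemma_info} with $S_0=1/2$, every estimator of $\ell(S)$ has worst-case root mean squared error $\gtrsim j^{-3/2}$.

Now $\ell(S)=\int_{-1}^1gF_S$, where $g=1/(1-\alpha)$ on $[-1,-\alpha)$, $g(t)=jt^{j-1}/\alpha^j$ on $[-\alpha,\alpha]$, and $g=0$ elsewhere. Since $\abs{g}\lesssim j$, applying the last bound to the estimator $\int g\widehat F$ gives
\begin{equation*}
\mathcal R_N\gtrsim j^{-5/2}\asymp(\log N)^{-10s/3}.
\end{equation*}

\textbf{Step 3} (upper bound). Let $\mathcal J$ be a Jackson kernel: an even non-negative trigonometric polynomial of degree at most $R$, with $\int_{-\pi}^\pi\mathcal J=1$ and $\int_{-\pi}^\pi\abs{\phi}\mathcal J(\phi)\,d\phi\lesssim1/R$. The formula
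\begin{equation*}
p_t(\cos\theta)=\int_{-\pi}^\pi\mathcal J(\phi)\,\one_{[t,1]}(\cos(\theta+\phi))\,d\phi
\end{equation*}
defines polynomials of degree at most $R$. For $x\in[-1,1]$ they satisfy $0\le p_t(x)\le1$ and $\int_{-1}^1\abs{p_t(x)-\one_{[t,1]}(x)}dt\lesssim1/R$. Sample $J=\lfloor N/\abs{B_R}\rfloor$ disjoint balls of radius $R$, with centers $x_i$, and let
\begin{equation*}
\widehat F(t)=\frac1J\sum_{i=1}^JX(x_i)\,\big(p_t(A)X\big)(x_i).
\end{equation*}
By \eqref{eq_quad}, its mean is $\tau(Sp_t(A))$ and its variance is at most $2/J$. Hence $\mathcal R_N\lesssim1/R+J^{-1/2}$, and we take $R$ to be a small multiple of $\log N$. \qed

\section{Conclusion}

We first derive Corollary~\ref{cor_mse}. Take $T=(1-\eps)\rho^{-1}\log N$ in \eqref{eq_up1} and \eqref{eq_up2}. The variances are $O(N^{-\eps}\log N)$, which is negligible compared with the squared biases. Letting $\eps\to0$ gives the upper bounds. Conversely, suppose that for arbitrarily large $N$ some estimator with $\abs{\Omega}\le N$ has mean squared error at most $b^2$ throughout $\mathcal S_L$, where
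\begin{equation*}
b=(1-\eps)\frac{\pi^2\rho^2L}{8\log^2N}.
\end{equation*}
Its bias is at most $b$ and its variance is at most $b^2\le1$, so $\V(b)\le N$. This contradicts Theorem~\ref{th_main}, which gives $\log\V(b)\sim(1-\eps)^{-1/2}\log N$. The same argument, with $4b$ in place of $b$, applies to multitaper estimators.

On the line, $N$ samples give access to lags of order $N$. On $M$, however they are placed, they give access only to lags up to $\rho^{-1}\log N$. The logarithm makes constant factors expensive: by Corollary~\ref{cor_mse}, a multitaper method needs $N^{2+o(1)}$ samples to match the accuracy that a signed quadratic estimator reaches with $N$. On an amenable group, in contrast, no sampling set and no estimator improves on Thomson's asymptotic worst-case variance for a fixed band.

Some questions remain open. The band with $\V_P=\infty$ in Theorem~\ref{th_group}(c) is not explicit, and we do not claim that it can be chosen low-pass. The two exponents in Theorem~\ref{th_hyp} do not match, and its lower bound uses covariances that need not be functions of $A$. We do not know whether it persists, on every hyperbolic group, for covariances of the form $S(A)$.

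\section{Appendix}

\subsection{Proof of Lemma \ref{lemma_info}}
We may assume that $\Var(\widehat S)<\infty$. Write $S_\theta=(S_0+\theta H)_\Omega$, so that $S_\theta\ge\sigma$ on $L^2(\Omega)$, and let $\E_\theta$ be the corresponding expectation. Fix $\theta$ and $\theta+\delta$ in $[-1,1]$. Let $(e_j)$ be an orthonormal eigenbasis of $\delta S_\theta^{-1/2}H_\Omega S_\theta^{-1/2}$, with eigenvalues $\epsilon_j$. Then $\sum_j\epsilon_j^2\le\delta^2\sigma^{-2}\norm{H_\Omega}_\HS^2$.

The variables $\langle X,S_\theta^{-1/2}e_j\rangle$ determine the data. They are independent, with variance $1$ under $\theta$ and $1+\epsilon_j$ under $\theta+\delta$. For small $\delta$, the likelihood ratio $Y$ therefore exists and satisfies
\begin{equation*}
\E_\theta(Y-1)^2=\prod_j(1-\epsilon_j^2)^{-1/2}-1\le(1+o(1))\frac{\delta^2}{2\sigma^2}\norm{H_\Omega}_\HS^2
\end{equation*}
as $\delta\to0$, uniformly in $\theta$. By the Cauchy--Schwarz inequality,
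\begin{align*}
\big|\E_{\theta+\delta}\widehat S-\E_\theta\widehat S\big|
&=\big|\E_\theta\big[(\widehat S-\E_\theta\widehat S)(Y-1)\big]\big|\\
&\le(1+o(1))\frac{\abs{\delta}}{\sigma}\sqrt{\tfrac12\Var(\widehat S)}\,\norm{H_\Omega}_\HS .
\end{align*}
We sum this over a partition of $[-1,1]$ and let the mesh tend to zero. The lemma follows, because $2\abs{\ell(H)}\le2\,\Bias(\widehat S)+|\E_1\widehat S-\E_{-1}\widehat S|$. \qed

\subsection{An approximation lemma}
The following is a smoothed form of the Favard--Akhiezer--Krein theorem \cite{Ach}. We include a proof, based on a classical integral formula of Bernstein type.

\begin{lemma}\label{lemma_Favard}
For every $\eps>0$ there is a real Schwartz function $\kappa$, with $\widehat\kappa$ supported in $(-1,1)$, such that every bounded function $s$ with Lipschitz derivative satisfies
\begin{equation*}
\Big|s(0)-\int_\R s\kappa\Big|\le(1+\eps)\frac{\pi^2}{8}\norm{s''}_\infty .
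\end{equation*}
\end{lemma}

\begin{proof}
\textbf{Step 1}. Consider the integrable even function
\begin{equation*}
\Phi(u)=-\frac{\cos u}{\pi}\int_0^\infty\frac{y^2\,dy}{(u^2+y^2)\cosh y}.
\end{equation*}
Its Fourier transform is
\begin{equation*}
\widehat\Phi(t)=-\int_0^\infty\frac{e^{-y\abs{t-1}}+e^{-y\abs{t+1}}}{2\cosh y}\,y\,dy .
\end{equation*}
Thus $\widehat\Phi$ is smooth on $(-1,1)$ and equals $-1/t^2$ for $\abs{t}\ge1$. The Fourier series of $\operatorname{sign}\cos u$ converges boundedly, so
\begin{equation*}
\norm{\Phi}_1=-\int_\R\Phi(u)\operatorname{sign}(\cos u)\,du=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^3}=\frac{\pi^2}8 .
\end{equation*}
Moreover, $\Phi''=\delta_0-\kappa_0$, where $\widehat{\kappa_0}=1+t^2\widehat\Phi$ is continuous, smooth near $0$, and zero outside $(-1,1)$.

\textbf{Step 2}. Let $\psi$ be a smooth probability density with compact support in $((1+\eps)^{-1/2},1)$, and set $\Phi_1(u)=\int\Phi(ru)\,r^{-1}\psi(r)\,dr$. Then $\norm{\Phi_1}_1\le(1+\eps)\pi^2/8$ and $\Phi_1''=\delta_0-\kappa$, where
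\begin{equation*}
\widehat\kappa(t)=\int\widehat{\kappa_0}(t/r)\,\psi(r)\,dr .
\end{equation*}
This function is supported in $(-1,1)$. It is smooth near $0$ because $\widehat{\kappa_0}$ is, and smooth elsewhere because it is a multiplicative convolution with $\psi$. So $\kappa$ is a Schwartz function. The identity $s(0)-\int s\kappa=\int s''\Phi_1$ holds for compactly supported $s$. The general case follows by a smooth truncation and dominated convergence, since $s$, $s'$ and $s''$ are bounded.
\end{proof}

\end{document}
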